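\documentclass[12pt]{article}

\usepackage{amssymb,amsthm,amsmath}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}

\title{An elementary proof of variable screening for sparse-input hierarchical networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feng and Simon bounded the probability that a norm-constrained neural network, fitted by least squares, misses $m$ or more relevant covariates.
Their proof controls two empirical processes separately and rests on symmetrization, two concentration inequalities, and comparison theorems for Rademacher and Gaussian processes.
We give a self-contained proof that invokes none of these results.
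It bounds a single exponential moment, one observation at a time, using the fact that a concave parabola lies below its tangents.
The only general probability inequalities needed are those of Jensen and Markov.
We recover the theorem with its stated constants, and the leading factor of the depth $L$ in its threshold improves to $\min(L,3)$.
\end{abstract}

\section{Introduction}

Neural networks with sparse inputs are used both to predict a response and to decide which covariates deserve further study.
For the second purpose, one wants to know that the fitted network is unlikely to discard a covariate that matters.
The main theorem of \citet{FS} (their Theorem~1) gives such a guarantee for sparse-input hierarchical networks.
It says that missing $m$ relevant covariates is exponentially unlikely, once the resulting loss in predictive accuracy exceeds a threshold of order $n^{-1/2}$.

The original proof, which is the only one we know of, is brief because it draws on a large amount of empirical process theory.
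It splits the excess risk into a design term and a noise term.
Written out in full, the design term requires symmetrization, the contraction principle, and the bounded differences inequality, and the noise term requires Gaussian concentration.
This leaves a Rademacher and a Gaussian complexity, whose bounds are imported from \citet{BK}.
Those bounds in turn use the comparison theorem of \citet{LT} for convex functions of Rademacher suprema and a Gaussian comparison theorem of Vitale.

We show that the split, and the machinery that comes with it, can be avoided.
We keep the design and noise terms together and ask how much one more observation can raise their maximum over the candidate networks.
An observation contributes a concave parabola in the fitted value.
The tangent to this parabola at the currently best candidate bounds the increase by a \textit{linear} term, and the height of the parabola lets us do this inside an exponential.
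Replacing the observations by linear terms one after another then gives the tail bound directly.
What remains is the expected maximum of one linear process.
We bound it by the known device of peeling off layers, where the rectified linear unit (ReLU) needs only a two-line check.

Section~\ref{sec:related} identifies the ideas that we borrow.
Section~\ref{sec:method} states the results and explains the argument, and Section~\ref{sec:discussion} comments on its scope.
Complete proofs are in Section~\ref{sec:proofs} of the Appendix.

\section{Related Work}
\label{sec:related}

Width-free complexity bounds for networks are well developed.
\citet{NTS} studied the path norm and its relation to rescaled networks, and \citet{GRS} showed that peeling layers inside an exponential costs only a square root of the depth.
\citet{BK} combined these ideas to obtain complexity and risk bounds for constrained least squares.
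Later work covers skip-connections and pooling \citep{Gonon} and non-homogeneous activations \citep{NN}.
Our Lemma~\ref{lemma:network} follows the rescaling and peeling scheme of \citet{GRS} and \citet{BK}, and we claim no novelty for that scheme.
We only replace its comparison theorems by a direct calculation, made one coordinate at a time as in \citet{LT}.

Keeping the negative quadratic term inside the supremum is the idea behind offset Rademacher complexity \citep{LRS}.
The closest results to our Lemma~\ref{lemma:replace} bound exponential moments of such suprema by expected suprema.
\citet{GM} do so using Talagrand's concentration inequality, and \citet{KRV} use symmetrization, contraction, and an exponential Efron--Stein inequality.
Both treat more general learning problems than ours, under boundedness assumptions that exclude Gaussian noise.
For a fixed design with Gaussian noise, the analogous statement is the bound on the Wills functional of \citet{McMullen} and \citet{Vitale}; see also \citet{Mourtada}.
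Lemma~\ref{lemma:replace} handles a random design and Gaussian noise together, and relies on none of these results.

Exchanging summands one at a time goes back to Lindeberg.
The interpolation we use, in which observations not yet seen are simulated and averaged out, is the random playout of online learning \citep{RSS}.
Our contribution is the one-observation inequality \eqref{eq:one_step}, which lets this interpolation take over the work of symmetrization, contraction of the loss, and both concentration inequalities.

\section{Method}
\label{sec:method}

\subsection{Notation}

We work in the setting of \citet{FS}.
The observations $(X_i,Y_i)$, $i=1,\ldots,n$, are independent and identically distributed (IID) copies of $(X,Y)\sim P$, where $X\in\mathcal{X}=[-1,1]^d$ and $Y=\mu(X)+\epsilon$, with noise $\epsilon\sim N(0,\sigma^2)$ independent of $X$.
Write $\|h\|^2=\E h(X)^2$, so that the excess risk of $f$ under squared error loss is $\|f-\mu\|^2$.
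The support $s(f)$ is the set of coordinates on which $f$ depends, and $s^*=s(\mu)$.

Let $\mathcal{N}$ be the set of functions computed by sparse-input hierarchical networks that have at most $L$ layers, satisfy $\sup_{\mathcal{X}}|f|\le B_0$, and have total variation norm at most $B_1$ (see Section~\ref{sec:define} of the Appendix).
The count $L\ge2$ includes the input and output layers.
It makes no difference below whether the widths are restricted.
We assume $\mu\in\mathcal{N}$ and let $\hat f_n$ be any minimizer of $\sum_i (Y_i-f(X_i))^2$ over $\mathcal{N}$.
Finally, put
\[
\rho = B_1\sqrt{\frac{2(L\log 2+\log(2d))}{n}}.
\]

\subsection{Variable screening}

The cost of ignoring relevant covariates is measured within a reference class $\mathcal{F}\supseteq\mathcal{N}$, such as $\mathcal{N}$ itself or all measurable functions.

\begin{definition}
For $1\le m\le|s^*|$, the predictive value of $m$ relevant covariates is
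\[
\gamma(m;P)=\min_{\tilde s:\,|s^*\setminus\tilde s|=m}\ \inf_{f\in\mathcal{F}:\,s(f)\subseteq\tilde s}\|f-\mu\|^2 .
\]
For $m>|s^*|$, we set $\gamma(m;P)=\infty$.
\end{definition}

\begin{theorem}[{\citealp[Theorem~1]{FS}}]
\label{thrm:screen}
For every $m=1,\ldots,d$ and $\delta\ge0$,
\begin{align*}
P\left(|s^*\setminus s(\hat f_n)|\ge m\right)
\le{}& \mathbf{1}\left\{L(4B_0+\sigma)\rho+2\delta\ge\gamma(m;P)\right\}\\
&+\exp\left(-\frac{n\delta^2}{2B_0^4}\right)
+2\exp\left(-\frac{n\delta^2}{8B_0^2\sigma^2}\right).
\end{align*}
\end{theorem}

\noindent We prove this bound with exactly these constants.\footnote{The constants do need attention. In the original proof, the cross term of the squared loss appears with $\epsilon$ in place of $2\epsilon$, and a direct application of bounded differences to the design term gives $8B_0^4$ in place of $2B_0^4$. Our argument confirms that the theorem is correct as printed.}
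A network that misses $m$ relevant covariates has excess risk at least $\gamma(m;P)$, so it suffices to control the tail of the excess risk.

\begin{theorem}
\label{thrm:risk}
Let $r=\min(L,3)\,(4B_0+\sigma)\rho$ and $\nu=\max(B_0,2\sigma)$.
For every $t>r$,
\[
P\left(\|\hat f_n-\mu\|^2\ge t\right)\le\exp\left(-\frac{n(t-r)^2}{8\nu^2t}\right).
\]
\end{theorem}

\noindent Taking $t=\gamma(m;P)$ gives somewhat more than Theorem~\ref{thrm:screen}.
The leading factor $L$ becomes $\min(L,3)$, and only the larger of the two exponentials is needed.
Moreover, once $\gamma(m;P)\ge2r$, the probability is at most $\exp\{-n\gamma(m;P)/(32\nu^2)\}$, so the exponent is linear rather than quadratic in the predictive value.

\subsection{Replacing one observation at a time}

The fitted network has no larger empirical risk than $\mu$, so its error $h=\hat f_n-\mu$ has a nonnegative score:
\begin{align}
\sum_{i=1}^n\left\{2\epsilon_ih(X_i)-h(X_i)^2\right\}\ge0.
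\label{eq:basic}
\end{align}
We must show that this is unlikely to hold for any candidate with $\|h\|^2\ge t$.
Suppose that each candidate has accumulated some score, that $g$ is in the lead, and that a new observation arrives.
Since $g$ was chosen without seeing this observation, its score falls by at least $t$ on average.
Any other candidate $h$ gains on $g$ by at most
\[
2\{\epsilon-g(X)\}\{h(X)-g(X)\},
\]
which is linear in $h$.
By convexity, the slope can be exchanged for a larger symmetric multiplier that depends on neither $g$ nor $X$.
Thus each observation acts at worst like a downward drift plus a symmetric linear term.
Lemma~\ref{lemma:replace} proves this for exponential moments, and Lemma~\ref{lemma:network} shows that the linear terms together contribute at most a multiple of $n\rho$.

\section{Discussion}
\label{sec:discussion}

The screening guarantee for sparse-input hierarchical networks follows from one inequality applied to each observation and one applied to each layer.
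The first does not involve networks, so it applies to least squares over other uniformly bounded classes that contain the regression function.
Tail bounds of the same general shape as Theorem~\ref{thrm:risk} are familiar from localization theory; the gain here is an elementary proof with explicit constants.

Like the original theorem, our result concerns a global minimizer of the constrained problem and says nothing about false positives.
\citet{FS} also state a companion minimax lower bound, which is a separate result that we neither use nor revisit.

\appendix
\section*{Appendix}

\section{Network definition}
\label{sec:define}

Let $\phi(y)=y_+$.
A sparse-input hierarchical network for regression computes
\begin{align*}
z_{1,j}&=\beta_jx_j, && j=1,\ldots,d,\\
z_l&=\phi(z_{l-1}W_{l-1}+b_{l-1}), && l=2,\ldots,L-1,\\
f(x)&=\sum_{l=1}^{L-1}\bar\alpha_l\,(z_lW_l'+b_l'), && \bar\alpha_l=|\alpha_l|\Big/\sum_{l'}|\alpha_{l'}|.
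\end{align*}
Regard each bias as the weight of an edge from a constant input $1$, and absorb $\bar\alpha_l$ into the weights of the edges entering the output.
The \textit{variation} of a node is the sum, over all paths from an input to that node, of the product of the absolute weights along the path.
Equivalently, inputs have variation $1$, and a node fed with weights $w_k$ by nodes of variation $V_k$ has variation $\sum_k|w_k|V_k$.
The total variation norm of \citet{BK} is the variation of the output.

One could instead measure this norm after rewriting the network as a dense one of the same depth.
Dense networks are a special case of those above, so this gives a subclass of $\mathcal{N}$ (the same class if $L=2$), and the proofs apply unchanged.

\section{Proofs}
\label{sec:proofs}

We first deduce Theorem~\ref{thrm:screen} from Theorem~\ref{thrm:risk}.

\begin{proof}[Proof for Theorem~\ref{thrm:screen}]
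Write $\gamma=\gamma(m;P)$.
We may assume that $m\le|s^*|$ and that the indicator is zero, so $\gamma>r+2\delta$.
The zero function belongs to $\mathcal{F}$ and has empty support, so $\gamma\le\|\mu\|^2\le B_0^2$.

If $\hat f_n$ misses at least $m$ elements of $s^*$, choose $m$ of them and let $\tilde s$ be their complement in $\{1,\ldots,d\}$.
Then $s(\hat f_n)\subseteq\tilde s$ and $|s^*\setminus\tilde s|=m$, so $\|\hat f_n-\mu\|^2\ge\gamma$.
By Theorem~\ref{thrm:risk}, this has probability at most
\[
\exp\left(-\frac{n(\gamma-r)^2}{8\nu^2\gamma}\right)
\le\exp\left(-\frac{n\delta^2}{2B_0^2\nu^2}\right).
\]
Since $\nu^2$ is either $B_0^2$ or $4\sigma^2$, the right side is one of the two exponentials in the statement.
\end{proof}

Theorem~\ref{thrm:risk} follows from two lemmas.
The first replaces the observations by linear terms.

\begin{lemma}
\label{lemma:replace}
Let $\mathcal{H}$ be a nonempty set of continuous functions on $\mathcal{X}$, each satisfying $|h|\le2B_0$ and $\|h\|^2\ge t$.
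Let $G_1,\ldots,G_n$ be IID $N(0,\tau^2)$, independent of the $X_i$.
For $0<\lambda\le1/\{4\max(B_0,\tau)^2\}$, define $c\ge1$, $\xi_i$, and $\kappa$ by
\[
c^2=\frac{2}{1+\sqrt{1-2\lambda\tau^2}},\quad
\xi_i=\lambda c^3(cG_i+8B_0\sign G_i),\quad
\kappa=\lambda(1-2\lambda B_0^2)\,t .
\]
Then
\[
P\left(\sup_{h\in\mathcal{H}}\sum_{i=1}^n\{G_ih(X_i)-h(X_i)^2\}\ge0\right)
\le\exp\left(-n\kappa+\E\sup_{h\in\mathcal{H}}\sum_{i=1}^n\xi_ih(X_i)\right).
\]
\end{lemma}

\begin{proof}
Put $\eta=c^2\lambda$.
The constant $c$ is chosen so that $1-\eta\tau^2/2=c^{-2}$.
For $G\sim N(0,\tau^2)$, real $y$, and measurable $\psi\ge0$, the Gaussian density therefore gives
\begin{align}
\E e^{\eta(Gy-y^2)}=e^{-\lambda y^2},
\qquad
\E\left[e^{\eta G^2/4}\psi(G)\right]=c\,\E\psi(cG).
\label{eq:gauss}
\end{align}
Let $(\tilde X_i,\tilde\xi_i)_{i\le n}$ be an independent copy of $(X_i,\xi_i)_{i\le n}$, and let $\tilde\E$ denote expectation over this copy.
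Define random functions on $\mathcal{H}$ by
\[
U_i(h)=\eta\{G_ih(X_i)-h(X_i)^2\},
\qquad
\tilde U_i(h)=\tilde\xi_ih(\tilde X_i)-\kappa .
\]
By Markov's inequality, it suffices to prove
\begin{align}
\log\E\exp\sup_{\mathcal{H}}\sum_iU_i\le\tilde\E\sup_{\mathcal{H}}\sum_i\tilde U_i .
\label{eq:moment}
\end{align}
We may take $\mathcal{H}$ finite, by monotone convergence along a countable subset that is dense in the uniform norm.

\medskip\noindent\textit{One observation.}
We claim that every function $a:\mathcal{H}\to\mathbb{R}$ satisfies
\begin{align}
\log\E\exp\max(a+U_i)\le\tilde\E\max(a+\tilde U_i).
\label{eq:one_step}
\end{align}
Drop the index $i$.
Subtracting a constant from $a$, assume that $\max a=a(g)=0$.
Let $T=\max(a+U)$ and
\[
\Psi(k)=\max_{h\in\mathcal{H}}\left[a(h)+k\{h(X)-g(X)\}\right].
\]
For each value of $X$, the function $\Psi$ is convex and nonnegative, with $\Psi(0)=0$.
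The parabola $y\mapsto\eta(Gy-y^2)$ lies below its tangents at $G/2$ and at $g(X)$, so
\[
T\le\eta G^2/4
\qquad\text{and}\qquad
0\le T-U(g)\le\Psi\big(\eta\{G-2g(X)\}\big).
\]
Insert these bounds into the last term of $e^T\le e^{U(g)}+e^T\{T-U(g)\}$ and apply \eqref{eq:gauss} conditionally on $X$.
With $K=\eta\{cG-2g(X)\}$, we get
\begin{align}
\E e^T\le\E e^{-\lambda g(X)^2}+c\,\E\Psi(K).
\label{eq:two_terms}
\end{align}
The first term is at most $1-\kappa$, because $e^{-y}\le1-y+y^2/2$ for $y\ge0$, $g^2\le4B_0^2$, and $\|g\|^2\ge t$.
For the second, note that $|K|\le c\eta(c|G|+8B_0)=|\xi|$.
Writing $K_+$ and $K_-$ for the positive and negative parts, convexity gives
\[
\Psi(K)\le\frac{K_+}{|\xi|}\Psi(|\xi|)+\frac{K_-}{|\xi|}\Psi(-|\xi|).
\]
Now $K_\pm\le\eta(cG_\pm+4B_0)$, and the average of this bound over the sign of $G$ is $|\xi|/(2c)$.
Hence
\[
c\,\E\Psi(K)\le\E\,\frac{\Psi(|\xi|)+\Psi(-|\xi|)}{2}=\E\Psi(\xi)=\E\max_{h\in\mathcal{H}}\{a(h)+\xi h(X)\},
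\]
where the last step uses $\E\,\xi g(X)=0$.
Thus \eqref{eq:two_terms} yields $\E e^T\le1+\tilde\E\max(a+\tilde U)$, and \eqref{eq:one_step} follows from $\log y\le y-1$.

\medskip\noindent\textit{All observations.}
Let $\E_j$ and $\tilde\E_j$ integrate over $U_j$ alone and $\tilde U_j$ alone, and set
\[
S_j=\tilde\E\max\Big(\sum_{i\le j}U_i+\sum_{i>j}\tilde U_i\Big),
\qquad
a_j=\sum_{i<j}U_i+\sum_{i>j}\tilde U_i .
\]
Then $S_j-S_{j-1}=\tilde\E D_j$, where $D_j=\max(a_j+U_j)-\tilde\E_j\max(a_j+\tilde U_j)$.
Since $a_j$ is independent of $(U_j,\tilde U_j)$, Jensen's inequality and \eqref{eq:one_step} give
\[
\E_je^{S_j-S_{j-1}}\le\tilde\E\,\E_je^{D_j}\le1 .
\]
As $S_{j-1}$ does not involve $U_j$, we have $\E e^{S_j}\le\E e^{S_{j-1}}$.
So $\E e^{S_n}\le e^{S_0}$, which is \eqref{eq:moment}.
\end{proof}

The second lemma bounds the linear terms, following the scheme of \citet{GRS} and \citet{BK}.

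\begin{lemma}
\label{lemma:network}
If $\xi_1,\ldots,\xi_n$ are IID, symmetric, square-integrable, and independent of the $X_i$, then
\[
\E\sup_{f\in\mathcal{N}}\sum_{i=1}^n\xi_if(X_i)\le n\rho\,(\E\xi_1^2)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal{G}_1=\conv\{\pm1,\pm x_1,\ldots,\pm x_d\}$ and $\mathcal{G}_{l+1}=\conv\{\pm\phi\circ f:f\in\mathcal{G}_l\}$.
These sets are convex and symmetric, and they contain the constant $1$.
By induction on $l$ and positive homogeneity of $\phi$, a node of variation $V$ in layer $l$ computes a function in $V\mathcal{G}_l$.
Consequently $\mathcal{N}/B_1\subseteq\conv(\mathcal{G}_1\cup\cdots\cup\mathcal{G}_{L-1})$.

Condition on all $X_i$ and $|\xi_i|$, so that only independent uniform signs remain random, and put $v=(\sum_i\xi_i^2)^{1/2}$.
For $q>0$, define
\[
M(\mathcal{G})=\E\sup_{f\in\mathcal{G}}\exp\Big(q\sum_i\xi_if(X_i)\Big).
\]
This quantity is subadditive over unions and is unchanged by negation or by taking convex hulls.

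It also satisfies $M(\phi\circ\mathcal{G})\le M(\mathcal{G})$.
To see this, remove $\phi$ from one summand $i$ at a time, with the other signs held fixed.
Let $y_f=q|\xi_i|f(X_i)$, and let $w_f>0$ be the factor contributed by the other summands.
Put $A_\pm=\sup_fw_fe^{\pm y_f}$ and $C=\sup_fw_f$, and note that $2C\le A_++A_-$.
Then, as required,
\begin{align*}
\sup_fw_fe^{\phi(y_f)}+\sup_fw_fe^{-\phi(y_f)}
&\le\max(A_+,C)+\min(A_-,C)\\
&\le\max(A_++A_-,\,2C)=A_++A_- .
\end{align*}

It follows that $M(\mathcal{G}_{l+1})\le2M(\mathcal{G}_l)$.
Also $M(\mathcal{G}_1)\le(2d+2)e^{q^2v^2/2}$, because $\cosh y\le e^{y^2/2}$.
Summing over $l\le L-1$ gives $M(\mathcal{N}/B_1)\le2^L(2d)e^{q^2v^2/2}$.
By Jensen's inequality, the conditional expectation of the supremum in the lemma is at most
\[
B_1\inf_{q>0}\left\{\frac{L\log2+\log(2d)}{q}+\frac{qv^2}{2}\right\}=\sqrt n\,\rho\,v .
\]
Finally, $\E v\le(n\E\xi_1^2)^{1/2}$.
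\end{proof}

\begin{proof}[Proof for Theorem~\ref{thrm:risk}]
Let $\mathcal{H}=\{f-\mu:f\in\mathcal{N},\ \|f-\mu\|^2\ge t\}$, which we may assume is nonempty, and let
\[
\lambda=\frac{t-r}{4\nu^2t}\le\frac1{4\nu^2}.
\]
We apply Lemma~\ref{lemma:replace} with $G_i=\tau\epsilon_i/\sigma$, choosing $\tau\le2\sigma$ so that $\hat h=\hat f_n-\mu$ and $c$ satisfy
\begin{align}
\sum_i\{G_i\hat h(X_i)-\hat h(X_i)^2\}\ge0
\qquad\text{and}\qquad
(c^4\tau+8c^3B_0)\rho\le r .
\label{eq:needed}
\end{align}
Write $u=\lambda\tau^2$.
The inequality $(1+y)^2\ge4y$ shows that $c^8\le1/(1-2u)$.

If $L\ge3$, take $\tau=2\sigma$.
The first condition is \eqref{eq:basic}.
The second holds because $u\le1/4$, so $c^3\le c^4\le\sqrt2<3/2$.

If $L=2$, there is no hidden layer, and we take $\tau=\sigma$.
Here $\mathcal{N}$ is the convex set of affine functions bounded by $B_0$ whose coefficients have $\ell_1$ norm at most $B_1$.
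The derivative of the empirical risk at $\hat f_n$ in the direction $\mu-\hat f_n$ is therefore nonnegative, which is the first condition.
For the second, we have $u\le1/16$ and $uB_0\le\sigma/8$.
Thus $c^8\le1+16u/7$, and concavity of the powers $1/2$ and $3/8$ gives
\[
c^4\sigma+8c^3B_0
\le\left(1+\tfrac87u\right)\sigma+8\left(1+\tfrac67u\right)B_0
\le8B_0+\left(1+\tfrac1{14}+\tfrac67\right)\sigma
\le2(4B_0+\sigma).
\]

In both cases, \eqref{eq:needed} and the definition of $\xi_1$ give $\rho\,(\E\xi_1^2)^{1/2}\le\lambda r$.
Since $\E\,\xi_i\mu(X_i)=0$, Lemma~\ref{lemma:network} bounds the expected supremum in Lemma~\ref{lemma:replace} by $n\lambda r$.
Using $2\lambda B_0^2t\le(t-r)/2$, we conclude that
\[
P(\hat h\in\mathcal{H})
\le\exp\left\{-n\lambda\left(t-r-2\lambda B_0^2t\right)\right\}
\le\exp\left(-\frac{n(t-r)^2}{8\nu^2t}\right).
\qedhere
\]
\end{proof}

\end{document}
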